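# What If Any Adjustment Could Be the Right One? Sharp Bounds and Efficient Inference over All Covariate Adjustments

Claude

*Autonomous unpublished manuscript*

## Abstract

Specification-robust causal inference assumes that one adjustment set on a finite list is valid. Its conclusions therefore depend on which subsets, codings and representations of the covariates were listed. We remove the list. For a binary treatment, a bounded outcome and strong overlap, we determine the exact range of the adjusted average treatment effect over all summaries of the covariates, possibly randomized, that retain a given set of shared covariates. This range is the sharp identified set when some unknown summary satisfies ignorability. Each endpoint is attained by adjusting for the shared covariates and one scalar score, and it solves a convex program that involves only the propensity score and the two outcome regressions. When these three functions satisfy a bounded-density condition, we construct $\sqrt n$-normal, semiparametrically efficient estimators of the endpoints. The search over all adjustments has no first-order cost: the influence function is that of the extremal adjustment, as if it had been specified in advance. The nuisance estimates, which include a conditional law when the shared covariates take infinitely many values, must have $L^q$ error $o_p(n^{-1/4-1/(4q)})$ for some $q\ge2$. A minimax lower bound shows that this exponent cannot be improved for black-box estimates. We also characterize the reweighted populations whose effect is point identified.

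***Keywords:*** Calibration, causal inference, covariate adjustment, extreme bounds analysis, multiverse analysis, partial identification, semiparametric efficiency.

## 1 Introduction

Most observational studies estimate the average treatment effect (ATE) by comparing treated and untreated units that agree on some summary of their covariates. The data cannot tell us which summary is right. Omitting a variable can leave confounding behind, while including one can condition on a collider or on a consequence of treatment. Multiverse analysis responds by reporting many adjustments (Steegen et al., 2016). Ghosh and Rothenhäusler (2025) turn this practice into an inferential problem. They assume that one of $K$ listed adjustment sets is valid, and they reweight the population until the $K$ estimands coincide.

Such a guarantee is only as good as the list. With $d$ doubtful covariates there are $2^d$ subsets, and each covariate can also be binned, transformed or combined with others. When the covariates are text, the relevant features are unknown, and confounders can be entangled with traces of the treatment (Daoud et al., 2022; Neubrander et al., 2026). Agreement within a list can even be an accident of coordinates. In Example 1 below, every subset of two covariates gives a risk difference of exactly zero. Adjusting for their difference gives $+0.13$, and adjusting for their sum gives $-0.13$.

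The underlying question goes back to Leamer (1983): what is the full range of conclusions that adjustment can support? For linear regression it has a classical answer. Without linearity, it asks us to optimize over $\sigma$-fields, each with its own propensity score and outcome regressions. Trying many candidates gives only an inner approximation, which cannot certify that no other adjustment reverses the result.

We answer this question nonparametrically. An adjustment affects the estimand only through its propensity score, and the scores that arise in this way are exactly the calibrated ones. Calibration is a linear constraint, and the Lagrangian of the resulting program is the augmented inverse probability weighting (AIPW) score. This lets us bound every adjustment after fitting only three regressions.

**Our contributions.** Throughout, the outcome is bounded and the full covariate vector satisfies strong overlap.

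- We derive the sharp identified set for the ATE when some unknown summary of the covariates is valid (Theorem 2.2). The covariates may lie in any standard Borel space, and any number of summaries may be valid.
- Under a bounded-density condition and rate conditions on the nuisance estimates, we obtain efficient $\sqrt n$-inference on both endpoints (Theorem 3.2). We assume no uniqueness, smoothness or margin condition for the optimizer. The resulting interval covers all adjusted estimands simultaneously.
- With a binary shared covariate and black-box regressions of $L^q$ error $\delta$, the minimax risk is of order $n^{-1/2}+\delta^{2q/(q+1)}$. Without the density condition it is of order $n^{-1/2}+\delta$ (Theorem 4.3).
- We determine what reweighting on the shared covariates can achieve in this model (Proposition 4.1). Disagreements in different strata cannot cancel, so point identification survives only in degenerate strata.

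### 1.1 Related work

**Extreme bounds and representations.** Chamberlain and Leamer (1976) and Leamer (1983) bound a regression coefficient over all linear restrictions on the controls. Combining their argument with the bias formula of Chernozhukov et al. (2022) gives a nonparametric enclosure, which is not sharp (Remark 6.1). Melnychuk et al. (2024) bound the bias of a given learned representation when the full covariate vector is valid. We optimize over all representations and do not assume that the full vector is valid.

**Specification-robust inference.** Our starting point is the model of Ghosh and Rothenhäusler (2025), from which we take the union assumption, the shared covariates and the reweighted targets. Yang et al. (2024) and Yang (2026) construct tests that remain valid when one of several models is correct. Bhattacharya et al. (2026) weight candidates by their testable implications. All of these methods require a finite list.

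**Information design.** Choosing a summary to maximize a function of conditional means is a Bayesian persuasion problem. The duality in Lemma B.1 is a version of results of Kolotilin (2018), Dworczak and Kolotilin (2024) and Kolotilin et al. (2025), and we do not claim it as a new principle. The bilinear case is studied by Rayo and Segal (2010) and by Kramkov and Xu (2022), who also prove existence and uniqueness of an optimal map. Those papers take the distribution as known. To our knowledge, the reduction of covariate adjustment to this problem and the statistical theory below are new.

**Inference on bounds.** Evaluating a fitted dual solution on fresh data is an idea from Ji et al. (2023) and Dorn et al. (2025). Their programs, like those of Levis et al. (2025), are solved separately at each covariate value, whereas ours pools units with different covariates. Our use of maximal functions in place of a margin condition is related to the estimates for convex functions of Carlier et al. (2025). Our minimax formulation follows Balakrishnan et al. (2023).

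## 2 Sharp identification via calibrated scores

### 2.1 Problem setup and notation

We observe an outcome $Y=Y(A)$, a treatment $A\in\{0,1\}$ and covariates $X$ in a standard Borel space. The *shared covariates* $V$ are a known function of $X$ that every analysis must adjust for. They may be constant. Write $e=P(A=1\mid X)$ and $\mu_a=\mathbb E[Y\mid A=a,X]$.

**Assumption 1.** The observations $(Y_i,A_i,X_i)_{i=1}^n$ are i.i.d. from $P$. We have $Y\in[0,1]$ and $\xi\le e\le1-\xi$ for some $\xi\in(0,1/2)$.

**Definition 2.1.** An *adjustment* is a random element $T$ of a standard Borel space that determines $V$ and satisfies $T\perp\!\!\!\perp(Y,A)\mid X$. It is *deterministic* if it is a function of $X$. It is *valid* if $A\perp\!\!\!\perp Y(a)\mid T$ for $a=0,1$.

Every subset, recoding or representation of $X$ that retains $V$ is a deterministic adjustment. We allow randomized ones for convexity. Under Assumption 3 below they make no difference.

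**Assumption 2.** Some adjustment is valid.

If $V$ is the intersection of $K$ candidate sets, this is implied by the assumption that one candidate is valid. For a weight $w=w(V)\ge0$ with $\mathbb Ew=1$, define

$$\bar\tau_T(w)=\mathbb E[w\,\tau(T)],\qquad \tau(T)=\mathbb E[Y\mid A=1,T]-\mathbb E[Y\mid A=0,T].$$

We omit $w$ when $w\equiv1$. If $T$ is valid, then $\bar\tau_T(w)$ equals $\mathbb E[w(Y(1)-Y(0))]$, the ATE of the population $wP$. The *identified set* collects the values of this ATE over all full-data laws that induce $P$ and satisfy Assumption 2.

### 2.2 Our approach

Let $p_T=P(A=1\mid T)$. Then $\bar\tau_T=\mathbb E[AY/p_T-(1-A)Y/(1-p_T)]$, and $p_T$ is *calibrated*: $\mathbb E[A\mid V,p_T]=p_T$. Conversely, a calibrated score $p$ is the propensity score of the adjustment $(V,p)$. Both facts are in the spirit of Rosenbaum and Rubin (1983). Maximizing over adjustments is therefore a linear program in the joint law of $(X,p)$.

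To describe its dual, put $D=(A,AY,(1-A)Y)$ and

$$Z=\mathbb E[D\mid X]=(e,\ e\mu_1,\ (1-e)\mu_0).$$

This vector lies in the compact convex set $\mathcal Z=\{z=(e,y_1,y_0):\xi\le e\le1-\xi,\ 0\le y_1\le e,\ 0\le y_0\le1-e\}$. For such a point, let

$$\phi(z)=\frac{y_1}{e}-\frac{y_0}{1-e},\qquad m_z(p)=(1-p)\frac{y_1}{e}+p\,\frac{y_0}{1-e}.$$

Every adjustment satisfies $\mathbb E[D\mid T]=\mathbb E[Z\mid T]=:Z_T$, so $\tau(T)=\phi(Z_T)$.

Let $I=[\xi/2,1-\xi/2]$. For $\theta=(p,c)\in I\times[0,1]$, define

$$\psi_\theta=\frac{(A-p)(Y-c)}{p(1-p)}=\ell_\theta(D),\qquad \ell_\theta(z)=\frac{y_1}{p}-\frac{y_0}{1-p}-\frac{c\,(e-p)}{p(1-p)}.$$

The usual AIPW score of an adjustment $T$ is $\psi_{\theta_T}$, where $\theta_T=(p_T,m_{Z_T}(p_T))$. Double robustness is the identity

$$\ell_\theta(z)-\phi(z)=\frac{(e-p)\,(m_z(p)-c)}{p(1-p)}.\tag{1}$$

A *curve* is a continuous function $\gamma:I\to[0,1]$. Taking $p=e$ in (1) shows that

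$$\Phi_\gamma(z):=\max_{p\in I}\ell_{p,\gamma(p)}(z)\ \ge\ \phi(z)\qquad\text{for all } z\in\mathbb R^3 \text{ with } e\in I.\tag{2}$$

Since $\Phi_\gamma$ is convex, Jensen's inequality turns each curve into an upper bound on every adjustment. For a law $F$ on $\mathcal Z$, the best such bound is the value of the convex program

$$\mathcal U(F)=\inf_\gamma\int\Phi_\gamma\,dF.\tag{3}$$

Let $F_v$ be the law of $Z$ given $V=v$, and put $u(v)=\mathcal U(F_v)$. Define $-l(v)$ in the same way with $1-Y$ in place of $Y$. Finally, set $U(w)=\mathbb E[w\,u(V)]$ and $L(w)=\mathbb E[w\,l(V)]$.

**Theorem 2.2 (Sharp identified set).** *Suppose that Assumption 1 holds.*

*(a) Every adjustment satisfies $l(V)\le\mathbb E[\tau(T)\mid V]\le u(V)$ almost surely.*

*(b) There is a calibrated score $p^*$ such that the adjustment $T^*=(V,p^*)$ satisfies $\mathbb E[\tau(T^*)\mid V]=u(V)$ almost surely. The same holds for $l(V)$.*

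*(c) For every weight $w$, the values of $\bar\tau_T(w)$ over all adjustments form the interval $[L(w),U(w)]$. Under Assumption 2, this interval is the identified set for the ATE of $wP$.*

Adjusting for $V$ alone can fail, and so can adjusting for all of $X$. Theorem 2.2 shows that the regressions on $X$, stratified by $V$, nevertheless determine the range of everything in between. No sensitivity parameter is involved.

## 3 Theory for estimation and inference

We first show that the extremal adjustment is unique and deterministic. We then use it to obtain the limiting distribution of our estimator. Statements about $U$ also hold for $L$, after replacing $Y$ by $1-Y$.

### 3.1 The extremal adjustment

For a real random variable $R$ and a random element $H$, let $\operatorname{den}(R\mid H)=\mathbb E[\operatorname{ess\,sup}_s f_{R\mid H}(s\mid H)]$, where $f_{R\mid H}$ is the conditional Lebesgue density. Set it to infinity if there is no such density.

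**Assumption 3.** There is a constant $B$ such that:

(i) $\operatorname{den}(e\mid V,\mu_0,\mu_1)\le B$.

(ii) $\operatorname{den}(\mu_0\mid V,e,W)\le B$ for some function $W$ of $X$ such that $\mu_1=f(\mu_0,W)$. Here $f$ is measurable and $f(\cdot,W)$ is nondecreasing on $\mathbb R$.

The assumption holds if $(e,\mu_0,\mu_1)$ has a bounded density given $V$, by taking $W=\mu_1$. It also holds if $(e,\mu_0)$ has a bounded density given $V$ and the conditional risk difference or odds ratio is constant. It is invariant under $Y\mapsto1-Y$, and it does not refer to the solution of (3).

**Theorem 3.1 (Uniqueness).** *Under Assumptions 1 and 3, the score $p^*$ is a function of $(V,Z)$. Every adjustment with $\bar\tau_T=U$ has $\theta_T=\theta_{T^*}$ almost surely. For every $w$, each point of $[L(w),U(w)]$ is attained by a deterministic adjustment.*

If the two extremal scores are appended to $X$ as new columns, then $Z$ is unchanged and subsets of columns attain both endpoints. Thus, even for subsets, no narrower bound can be based on the law of $(V,Z)$.

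### 3.2 Estimation and inference

A *family of curves* $\gamma=(\gamma_v)$ is assumed jointly measurable in $(v,p)$. Let $\theta_\gamma(v,z)=(p,\gamma_v(p))$, where $p$ is the smallest maximizer in the definition of $\Phi_{\gamma_v}(z)$. We write $\mathbb P_n$ for the sample mean and $\|\cdot\|_q$ for the $L^q(P)$ norm with fitted objects held fixed.

> **Algorithm 1: Estimator of the upper endpoint**
>
> 1. Fit $\hat e\in[\xi,1-\xi]$ and $\hat\mu_0,\hat\mu_1\in[0,1]$ by any method, and form $\hat Z=(\hat e,\hat e\hat\mu_1,(1-\hat e)\hat\mu_0)$.
> 2. Estimate $F_v$ by a law $\hat F_v$ on $\mathcal Z$.
> 3. Find a family of curves with $\int\Phi_{\hat\gamma_v}\,d\hat F_v\le\mathcal U(\hat F_v)+1/n$ for each $v$.
> 4. Set $\hat\theta=\theta_{\hat\gamma}(V,\hat Z)$. Return $\hat U=\mathbb P_n\psi_{\hat\theta}$ and the sample standard deviation $\hat\sigma_U$ of $\psi_{\hat\theta}$.

Step 4 assigns each unit the point on the fitted curve with the largest predicted AIPW score, and then averages the realized scores. Running the algorithm on $1-Y$ gives $-\hat L$ and $\hat\sigma_L$.

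**Theorem 3.2 (Asymptotic normality).** *Suppose that Assumptions 1 and 3 hold, and that Steps 1–3 use data independent of the sample in Step 4. Fix $q\in[2,\infty)$, put $r_n=n^{-1/4-1/(4q)}$, and assume the following.*

*(i) $\|\hat Z-Z\|_q=o_p(r_n)$.*

*(ii) One of these two conditions holds:*

- *(a) $V$ takes finitely many values, and $\hat F_v$ is the empirical law of $\hat Z$ in stratum $v$ of a further independent sample of size $n$.*
- *(b) $\omega_n=o_p(r_n)$, where $\omega_n$ is the infimum of $\|Z'-Z\|_q$ over random vectors $Z'$ whose conditional law given $V$ is $\hat F_V$.*

*Then, with $\psi^*=\psi_{\theta_{T^*}}$ the AIPW score of the extremal adjustment,*

$$\hat U-U=\mathbb P_n\psi^*-U+o_p(n^{-1/2}),\qquad \sqrt n\,(\hat U-U)\xrightarrow{d}\mathcal N(0,\operatorname{Var}\psi^*),$$

*and $\hat\sigma_U^2\to\operatorname{Var}\psi^*$ in probability.*

The expansion is the one we would obtain if an oracle had supplied $T^*$ together with its true nuisance functions. It is linear, so rotating three folds through Steps 1, 2 and 4 and averaging recovers the full sample size.

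**Remark 3.3.** Condition (b) is a Wasserstein rate, and it plays the role of the fourth-root condition on iterated regressions in Ghosh and Rothenhäusler (2025). The bias of $\hat U$ has two sources. Misassigning units to points on the curve biases it downward, and using the wrong curve biases it upward. We control the first by showing that Assumption 3 yields a margin condition for *every* curve (Lemma B.3). We control the second by reflecting the estimation error through the fitted law (Lemma B.5), which avoids the need for a convergence rate for the curve itself.

**Inference.** With $z_\alpha$ the upper $\alpha$-quantile of the standard normal law, let

$$\mathcal I_\alpha=\big[\hat L-z_{\alpha/2}\,\hat\sigma_L/\sqrt n,\ \ \hat U+z_{\alpha/2}\,\hat\sigma_U/\sqrt n\big].$$

**Corollary 3.4 (Simultaneous coverage).** *Suppose that Assumptions 1 and 3 and condition (i) hold, and that $\mathbb E\operatorname{Var}(Y\mid A,X)>0$. For arbitrary families of curves, fitted together with $\hat Z$ on independent data,*

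$$\liminf_{n\to\infty}P\big(\bar\tau_T\in\mathcal I_\alpha\text{ for every adjustment }T\big)\ge1-\alpha.$$

*In particular, $\mathcal I_\alpha$ covers the ATE under Assumption 2. Under all the conditions of Theorem 3.2, its length is $U-L+O_p(n^{-1/2})$.*

Errors in Steps 2 and 3 thus cost width but not coverage. The guarantee also applies to an adjustment chosen after seeing the data.

## 4 Additional technical results

### 4.1 What reweighting can achieve

Let $d(v)=u(v)-l(v)$. By Theorem 2.2, the identified set for $wP$ has length $\mathbb E[w\,d(V)]$.

**Proposition 4.1.** *Suppose that Assumption 1 holds.*

*(a) For almost every $v$, we have $d(v)=0$ if and only if, given $V=v$, either $e$ is almost surely constant or both $\mu_0$ and $\mu_1$ are. Under Assumption 2, the ATE of $wP$ is point identified exactly when $w$ vanishes almost surely outside these strata.*

*(b) For $\lambda>0$, the weight $w_\lambda\propto\exp(-\lambda d(V))$ minimizes $\mathbb E[w\,d(V)]$ among all $w$ with $D_{\rm KL}(wP\|P)\le D_{\rm KL}(w_\lambda P\|P)$.*

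With a finite list, disagreements of opposite sign in different strata can be made to cancel. That relies on one candidate being valid in all strata at once. Here the valid summary may vary with $V$, so the widths add. Exponential tilting remains optimal, but the function to tilt by is the width $d$.

### 4.2 Efficiency

**Proposition 4.2.** *Suppose that Assumptions 1 and 3 hold. Let $dP_t=(1+th)\,dP$, where $h$ is bounded with mean zero, and let $U(P_t)=\sup_T\bar\tau_T(P_t)$. Then*

$$U(P_t)=U+t\,\mathbb E[h\psi^*]+O(|t|^{4/3}).$$

Hence $\psi^*-U$ is the efficient influence function in the nonparametric model. The estimator in Theorem 3.2 is therefore regular and efficient (van der Vaart, 1998, Lemma 25.23).

### 4.3 Optimality of the rate condition

Fix $q\in[2,\infty)$, $\delta\in(0,1]$ and a function $\hat Z$ with values in $\mathcal Z$. Let $\mathcal P(\hat Z,\delta)$ be the class of laws with binary $V$ that satisfy Assumptions 1 and 3 and $\|\hat Z-Z\|_q\le\delta$. Put $\beta=2q/(q+1)$, so that $r_n^\beta=n^{-1/2}$.

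**Theorem 4.3 (Minimax rate).**

*(a) Algorithm 1, with $\hat F_v$ as in condition (ii)(a), satisfies*

$$\sup_{P\in\mathcal P(\hat Z,\delta)}\mathbb E|\hat U-U|\le C(n^{-1/2}+\delta^\beta),$$

*where $C$ depends only on $\xi$, $B$ and $q$.*

*(b) Let $X$ take values in $\{0,1\}\times[0,1]^3$, and let $\xi\le1/4$ and $B\ge17$. For every $n$ and $\delta$, there is a $\hat Z$ for which every estimator based on $2n$ observations has maximal risk at least $c_0(n^{-1/2}+\delta^\beta)$. Here $c_0>0$ is universal. This holds even if the propensity score is known.*

*(c) If Assumption 3 is dropped from the class, then (a) and (b) hold with $\beta=1$.*

Unlike a single adjusted estimand, $U$ therefore admits no doubly robust estimator. Part (c) shows that second-order bias requires some condition such as Assumption 3.

## 5 Practical considerations

### 5.1 Computation

Step 3 is a linear program when $\hat F_v$ has finitely many atoms. To see this, interpolate a curve linearly on a grid of mesh $\eta$. By the intermediate value theorem, every point of the new graph is within horizontal distance $\eta$ of the old graph. Hence $\Phi_\gamma$ increases by at most $C\eta$ on $\mathcal Z$. The new curve is $1/\eta$-Lipschitz, so restricting the maximum in (2) to a grid of mesh $\eta^2$ costs a further $C\eta$.

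With $N$ atoms, the resulting program has $N+O(1/\eta)$ variables and $O(N/\eta^2)$ constraints. Its size does not depend on the dimension of $X$.

### 5.2 Continuous shared covariates

One can avoid condition (ii)(b) by replacing $V$ with a finite binning. Every adjustment that determines $V$ also determines its bin, so the new interval contains the old one. Assumption 3 carries over, because $V$ can be absorbed into $W$ and conditioning on less cannot increase $\operatorname{den}$. Binning therefore preserves coverage, however coarse the bins are.

## 6 An illustration

**Example 1.** Let $V$ be constant, and let $X_1,X_2\in[-2,2]$ be independent. Give $X_1$ a density proportional to $\cosh(x/2)$, and let $X_2$ be uniform. Let $Y$ be binary, with $e=\operatorname{expit}(X_1)$ and $\mu_0=\mu_1=\mu=\operatorname{expit}(X_2)$. All four subsets of $\{X_1,X_2\}$ give $\bar\tau_T=0$.

For the curve $\gamma(p)=1-p$, we have

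$$\ell_{p,\gamma(p)}(Z)=1-\frac{e(1-\mu)}{p}-\frac{(1-e)\mu}{1-p},$$

which is maximized at $p^*=\operatorname{expit}((X_1-X_2)/2)$. The joint density of $(X,A)$ is proportional to $\exp((a-\tfrac12)x_1)$ on the square. Given $X_1-X_2$, the range of $X_1+X_2$ is symmetric about zero. The odds of treatment given $X_1-X_2$ are therefore $\exp((X_1-X_2)/2)$, so $p^*$ is calibrated.

It follows that $\bar\tau_{p^*}=\mathbb E\Phi_\gamma(Z)$, and both the score and the curve are optimal. Thus

$$U=1-\mathbb E\Big(\sqrt{e(1-\mu)}+\sqrt{(1-e)\mu}\Big)^2=\frac12\Big(1-\frac{\arctan(\sinh1)}{\sinh1}\Big)\approx0.132.$$

By symmetry, $L=-U$, attained by adjusting for $X_1+X_2$. If instead $\mu_a=\kappa a+(1-\kappa)\mu$ with $\kappa\in[0,1)$, the interval is approximately $\kappa\pm0.132(1-\kappa)$. No adjustment can then reverse the sign once $\kappa\ge0.117$.

**Remark 6.1.** Let $\alpha_T=A/p_T-(1-A)/(1-p_T)$ and $\nu_T=\mathbb E[Y\mid A,T]$. Let $\Pi$ denote conditional expectation given $(A,T)$. Then $\Pi\alpha_X=\alpha_T$ and $\Pi\nu_X=\nu_T$, so $\bar\tau_T-\bar\tau_V=\langle\alpha_X-\alpha_V,\Pi(\nu_X-\nu_V)\rangle$. Since $\Pi-\tfrac12$ has norm $\tfrac12$,

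$$\Big|\bar\tau_T-\frac{\bar\tau_V+\bar\tau_X}{2}\Big|\le\frac12\|\alpha_X-\alpha_V\|_2\,\|\nu_X-\nu_V\|_2.$$

This is the nonparametric form of the classical extreme bound. In Example 1 it gives $0.166$, against the sharp value $0.132$.

## 7 Discussion

The family of all covariate adjustments has a simple structure. Its range solves a convex program, and each extreme is a single score. Under Assumption 3 and the stated rates, the extremes can be estimated as precisely as if those scores were known.

The approach has limitations. It does not protect against confounding that no summary of $X$ removes. It yields an interval, which may be much wider than the range over a well-chosen short list, because it ignores knowledge that particular summaries are implausible. We require bounded outcomes and overlap given all of $X$, which rules out covariates that nearly reveal the treatment. The limit theory excludes discrete $X$, where Assumption 3 fails, although Theorem 2.2 still applies. Finally, our results are theoretical, and we have not studied finite-sample performance.

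# Appendices

Below, $C$ denotes a constant that depends only on $\xi$, $B$, $q$ and, under condition (ii)(a), the number of strata. Assumption 1 is in force throughout.

The function $\ell_\theta$ is affine, with coefficients that are bounded and Lipschitz in $\theta$. Hence $\Phi_\gamma$ is convex, $C$-Lipschitz, and bounded by $C$ on $[-1,2]^3$. It is also continuous in $\gamma$ for the supremum norm, so the infimum in (3) may be taken over a countable dense set of curves. In particular, $u$ is measurable.

Define the *excess* of a family of curves by

$$\mathcal E(\gamma)=\mathbb E\Phi_{\gamma_V}(Z)-U\ge0.$$

Choosing, for each $v$, the first nearly optimal curve in the dense set gives families with arbitrarily small excess. Smallest maximizers and minimizers are measurable by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19).

## A Main proofs

### A.1 Proof of Theorem 2.2

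Since $\tau(T)=\phi(\mathbb E[Z\mid T])$, part (a) follows from Lemma B.1(a). For (b), draw $p^*$ given $(V,Z)$ from the kernel in Lemma B.1(b), independently of everything else. Then $T^*=(V,p^*)$ is an adjustment, and $P(A=1\mid T^*)=\mathbb E[e\mid T^*]=p^*$. Replacing $Y$ by $1-Y$ negates $\tau(T)$ and gives the statements for $l$.

For (c), parts (a) and (b) give the two endpoints. Using an independent coin to choose between the two extremal adjustments, and including the coin in $T$, gives every value in between.

It remains to show that each adjustment can be made valid. For a unit with $A=a$, set $Y(a)=Y$, and draw $Y(1-a)$ from the law of $Y$ given $(A=1-a,T)$. Given $T$, each potential outcome then has the same law in both arms. The observed law is unchanged, and the ATE of $wP$ equals $\bar\tau_T(w)$. ∎

### A.2 Proof of Theorem 3.1

Take families $\gamma^j$ with $\mathcal E(\gamma^j)\to0$. If $\bar\tau_T=U$, Lemma B.4 shows that $\theta_{\gamma^j}(V,Z)\to\theta_T$ in $L^1$. The sequence does not depend on $T$ and consists of functions of $(V,Z)$. This proves the first two claims.

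For the last claim, consider the deterministic adjustments $T_s=(V,\ p^*\mathbf 1\{e\le s\})$ for $s\in[0,1]$. Define $\tilde\phi(b,bz)=b\phi(z)$ for $b\ge0$ and $z\in\mathcal Z$. This function has bounded gradient on its convex domain, so it is Lipschitz. We have

$$\bar\tau_{T_s}(w)=\mathbb E\Big[w\,\tilde\phi\big(\mathbb E[\mathbf 1\{e\le s\}(1,Z)\mid V,p^*]\big)\Big]+\mathbb E\Big[w\,\tilde\phi\big(\mathbb E[\mathbf 1\{e>s\}(1,Z)\mid V]\big)\Big].$$

Therefore $|\bar\tau_{T_{s'}}(w)-\bar\tau_{T_s}(w)|\le C\,\mathbb E[w\mathbf 1\{s<e\le s'\}]$ for $s<s'$. Since $e$ has no atoms, the path is continuous. It runs from $\bar\tau_V(w)$ to $U(w)$. The analogous path for $1-Y$ runs from $\bar\tau_V(w)$ to $L(w)$. ∎

### A.3 Proof of Theorem 3.2

Condition on $\hat Z$ and $\hat\gamma$, and let $\delta=\|\hat Z-Z\|_q$. Since $\hat\theta$ is a function of $X$, we have $\mathbb E\psi_{\hat\theta}=\mathbb E\ell_{\hat\theta}(Z)$. Hence

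$$\mathbb E\psi_{\hat\theta}-U=\mathcal E(\hat\gamma)-\mathcal G,\qquad \mathcal G=\mathbb E\big[\Phi_{\hat\gamma_V}(Z)-\ell_{\hat\theta}(Z)\big].\tag{4}$$

Lemma B.3(c) gives $0\le\mathcal G\le C\delta^\beta=o_p(n^{-1/2})$. Lemma B.6 gives $\mathcal E(\hat\gamma)=o_p(n^{-1/2})$.

Next, Lemmas B.3(b) and B.4 give

$$\mathbb E|\hat\theta-\theta_{T^*}|\le C\mathcal G^{1/3}+C\mathcal E(\hat\gamma)^{1/6}=o_p(1).$$

The score $\psi_\theta$ is bounded and Lipschitz in $\theta$, so $\|\psi_{\hat\theta}-\psi^*\|_2=o_p(1)$. By the conditional Chebyshev inequality, $(\mathbb P_n-P)(\psi_{\hat\theta}-\psi^*)=o_p(n^{-1/2})$. Together with (4) and $\mathbb E\psi^*=U$, this proves the expansion. The central limit theorem gives the limit law. The $L^2$ convergence of the bounded scores gives the consistency of $\hat\sigma_U^2$. ∎

### A.4 Proof of Corollary 3.4

For any family of curves, (4) and Lemma B.3(c) give $\mathbb E\psi_{\hat\theta}\ge U-o_p(n^{-1/2})$. The coefficient of $Y$ in $\psi_\theta$ has absolute value at least one, so $\operatorname{Var}\psi_{\hat\theta}\ge\mathbb E\operatorname{Var}(Y\mid A,X)>0$.

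The scores are uniformly bounded. Conditionally on the fitted objects, the Berry–Esseen and Chebyshev inequalities therefore show that the studentized mean is asymptotically standard normal. Thus $P(U>\hat U+z_{\alpha/2}\hat\sigma_U/\sqrt n)\le\alpha/2+o(1)$, and likewise for $L$. A union bound and Theorem 2.2 give the coverage. The length follows from Theorem 3.2. ∎

### A.5 Proof of Proposition 4.1

(a) By Theorem 2.2 applied within a stratum, we may take $V$ constant. If $e$ is constant, then $\phi$ is affine on the convex hull of the support of $Z$. If $\mu_0$ and $\mu_1$ are constant, then $\tau(T)=\mu_1-\mu_0$. In either case, all adjustments agree.

Conversely, suppose that all adjustments agree and that $e$ is not constant. Use Lemma B.7, viewing $H_a$ and $K_a$ as linear functionals of bounded $h$. For all small $h$,

$$(H_0-H_1)\big\{(1-\bar e)K_1(1-H_0^2)+\bar eK_0(1-H_1^2)\big\}=0.$$

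The terms of degree two and of degree four in $h$ must vanish separately. A product of linear functionals vanishes identically only if one factor does. We have $H_0-H_1\not\equiv0$, because $e$ is not constant.

The terms of degree two therefore give $(1-\bar e)K_1=-\bar eK_0$. The terms of degree four then give $K_0(H_0-H_1)^2(H_0+H_1)\equiv0$. Since $H_0+H_1$ equals $2$ at $h\equiv1$, we get $K_0\equiv K_1\equiv0$. Taking $h=\mu_a$ shows that $\operatorname{Var}(\mu_a\mid A=a)=0$. By overlap, each $\mu_a$ is constant. The claim about $wP$ follows because $d\ge0$.

(b) For every weight $w$,

$$D_{\rm KL}(wP\|P)+\lambda\,\mathbb E[w\,d(V)]=D_{\rm KL}(wP\|w_\lambda P)-\log\mathbb E\exp(-\lambda d(V)).$$

The right side is minimized at $w=w_\lambda$, which proves the claim. ∎

### A.6 Proof of Proposition 4.2

Write $\mathbb E_t$ for expectation under $P_t$, and let $Z_t=\mathbb E_t[D\mid X]$. Then $|Z_t-Z|=O(|t|)$ uniformly, so the first coordinate of $Z_t$ lies in $I$ for small $t$. Note that $\mathbb E_t\psi^*=U+t\,\mathbb E[h\psi^*]$.

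For the lower bound, $T^*$ is deterministic and hence is an adjustment under $P_t$. Its nuisance functions change by $O(|t|)$, so (1) gives

$$U(P_t)\ge\bar\tau_{T^*}(P_t)=\mathbb E_t\psi^*+O(t^2).$$

For the upper bound, take any family of curves and put $\theta=\theta_\gamma(V,Z)$. By (2), Jensen's inequality and Lemma B.3(c) with $q=2$,

$$U(P_t)\le\mathbb E_t\Phi_{\gamma_V}(Z_t)\le\mathbb E_t\ell_\theta(Z_t)+O(|t|^{4/3})=\mathbb E_t\psi_\theta+O(|t|^{4/3}).$$

The error term is uniform in $\gamma$. Letting $\mathcal E(\gamma)\to0$ gives $\mathbb E_t\psi_\theta\to\mathbb E_t\psi^*$, by Lemma B.4. ∎

### A.7 Proof of Theorem 4.3

**Upper bounds.** By (4) and the boundedness of the scores, $\mathbb E|\hat U-U|\le Cn^{-1/2}+\mathbb E[\mathcal E(\hat\gamma)+\mathcal G]$. Apply Lemmas B.3(c) and B.6(a), with $\beta=1$ if Assumption 3 is dropped.

**The nuisance term.** Put $t=\delta^{q/(q+1)}/4$. Let $V\sim\operatorname{Ber}(t)$, and let $X_1,X_2,X_3$ be uniform on $[0,1]$, all independent. Take $e=1/4+X_1/2$ and a binary outcome with $\mu_0=\mu_1=\mu$, where

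$$\mu=X_2\ \text{ on }\{V=0\},\qquad \mu=\tfrac12+\tfrac{t}{16}X_2+t\,\zeta(X_3)\ \text{ on }\{V=1\}.$$

Under the null law, $\zeta\equiv0$, and $\hat Z$ is the corresponding regression function. For the alternatives, split $[0,1]$ into $4n^2$ equal cells. On cell $j$, let $\zeta$ equal a sign $\varepsilon_j$ on the left half and $-\varepsilon_j$ on the right half.

All of these laws belong to $\mathcal P(\hat Z,\delta)$. Indeed, $\operatorname{den}(e\mid V,\mu)=2$, $\operatorname{den}(\mu\mid V,e)\le1+t\cdot16/t=17$, and $\|Z-\hat Z\|_q\le t^{1+1/q}\le\delta$.

Under the null, every adjusted mean in stratum $1$ lies in $[\tfrac12,\tfrac12+\tfrac t{16}]$, so $u(1)\le t/16$. Under an alternative, apply Lemma B.7 in stratum $1$ with $h=\{\zeta(X_3)-\operatorname{sign}(X_1-\tfrac12)\}/2$. The crude contrast is zero, and

$$\bar e=\tfrac12,\qquad H_0=-H_1=\tfrac18,\qquad K_0=K_1=t/2.$$

Hence $u(1)\ge t/8$. Stratum $0$ is unchanged, so $U$ exceeds its null value by at least $t^2/16=\delta^\beta/256$.

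Now draw the signs $\varepsilon_j$ independently and uniformly. With probability at least $1/2$, the $2n$ values of $X_3$ fall in distinct cells. On that event, the data have the same conditional law under the mixture as under the null. The total variation distance is thus at most $1/2$, and Le Cam's two-point argument gives risk at least $\delta^\beta/1024$.

Without Assumption 3, take $V\equiv1$, $t=\delta/4$ and $\mu=\tfrac12+t\zeta(X_3)$. Then $U=0$ under the null and $U\ge t/8$ under each alternative. The same argument gives risk at least $\delta/128$.

**The parametric term.** Use the null regression functions with $t=1/4$ as $\hat Z$. Let $P(V=1)$ be either $1/4$ or $1/4-1/(8\sqrt n)$. Both laws are in the class, and the KL divergence between the two samples is at most $1/6$.

By linearity in $\mu$, we have $u(1)=u(0)/64$. Moreover, $u(0)>0$, by Proposition 4.1 and the symmetry $l(0)=-u(0)$. The two values of $U$ therefore differ by a universal multiple of $n^{-1/2}$, and Le Cam's argument applies again. Choosing the construction that gives the larger bound completes the proof. ∎

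## B Supporting results

**Lemma B.1 (Duality).** *Let $(V,Z)$ be any random pair with $V$ in a standard Borel space and $Z\in\mathcal Z$. Let $e$ be the first coordinate of $Z$.*

*(a) If $T$ determines $V$, then $\mathbb E[\phi(\mathbb E[Z\mid T])\mid V]\le\mathcal U(F_V)$ almost surely.*

*(b) On an extension of the probability space, there is a $p^*\in I$ with $\mathbb E[e\mid V,p^*]=p^*$ such that $T=(V,p^*)$ gives equality in (a).*

*Proof.* (a) For a fixed curve, (2) and Jensen's inequality give $\phi(\mathbb E[Z\mid T])\le\mathbb E[\Phi_\gamma(Z)\mid T]$. Condition on $V$, and take the infimum over a countable dense set of curves.

(b) We may assume that $V\in[0,1]$. Let $\mathcal Q$ be the set of laws of $(V,Z,p)$ on $[0,1]\times\mathcal Z\times I$ with the given $(V,Z)$-marginal. This set is convex and weakly compact. For continuous $g:[0,1]\times I\to\mathbb R$, put $\Lambda(Q,g)=\mathbb E_Q\,\ell_{p,g(V,p)}(Z)$. This is affine and continuous in each argument, so Sion's (1958) minimax theorem gives

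$$\max_{Q\in\mathcal Q}\inf_g\Lambda(Q,g)=\inf_g\max_{Q\in\mathcal Q}\Lambda(Q,g)=\inf_g\mathbb E\max_{p\in I}\ell_{p,g(V,p)}(Z).\tag{5}$$

Truncate $g$ to $[0,1]$. Since $m_z(p)\in[0,1]$, the factor $m_z(p)-g$ in (1) shrinks toward zero without crossing it. The positive part of $\ell-\phi$ therefore does not increase. The maximum of $\ell-\phi$ over $p$ is nonnegative, so it does not increase either. Hence the right side of (5) is at least $\mathbb E\,\mathcal U(F_V)$.

On the left side, the infimum is $-\infty$ unless $\mathbb E_Q[e\mid V,p]=p$. In that case it equals

$$\mathbb E_Q\Big[\frac{y_1}{p}-\frac{y_0}{1-p}\Big]=\mathbb E_Q\,\phi(\mathbb E_Q[Z\mid V,p]).$$

A maximizing $Q$ thus attains the bound in (a) in expectation, and hence almost surely. ∎

**Lemma B.2 (Growth along a line).** *Let $\Gamma$ be a set and let $b:\Gamma\to[-R,R]$. For each $s\in\mathbb R$, let $h_s:\Gamma\to\mathbb R$ have a maximizer $\theta_s$. Suppose that, whenever $s'>s$ and $b(\theta')\ge b(\theta)$,*

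$$h_{s'}(\theta')-h_{s'}(\theta)\ge h_s(\theta')-h_s(\theta)+(s'-s)\{b(\theta')-b(\theta)\}.\tag{6}$$

*Define $N(s)=\sup_t\{b(\theta_{s+t})-b(\theta_{s-t})\}/t$, over rational $t>0$. Then $\operatorname{Leb}\{N>k\}\le C_0R/k$ for all $k>0$, with $C_0$ universal. Whenever $N(s)<\infty$,*

$$|b(\theta)-b(\theta_s)|^2\le4N(s)\{h_s(\theta_s)-h_s(\theta)\}\qquad\text{for all }\theta\in\Gamma.$$

*Proof.* Fix $s$ and $\theta$, and put $g=h_s(\theta_s)-h_s(\theta)$. If $b(\theta)>b(\theta_{s+t})$, then (6) gives

$$0\ge h_{s+t}(\theta)-h_{s+t}(\theta_{s+t})\ge-g+t\{b(\theta)-b(\theta_{s+t})\}.$$

Arguing symmetrically at $s-t$, we obtain for every $t>0$ that

$$b(\theta_{s-t})-g/t\le b(\theta)\le b(\theta_{s+t})+g/t.$$

Taking $\theta=\theta_s$ shows that $s\mapsto b(\theta_s)$ is nondecreasing. Hence $|b(\theta)-b(\theta_s)|\le N(s)t+g/t$ for rational $t>0$. Optimizing over $t$ gives the second claim.

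The Stieltjes measure of $s\mapsto b(\theta_s)$ has mass at most $2R$, and $N$ is at most four times its Hardy–Littlewood maximal function. For a finite measure $\nu$ on $\mathbb R$, that function exceeds $k$ on a set of Lebesgue measure at most $3\nu(\mathbb R)/k$ (Rudin, 1987, Theorem 7.4). This gives the first claim. ∎

**Lemma B.3 (Automatic margin condition).** *Suppose that Assumption 3 holds. Fix a family of curves, and write $\Phi=\Phi_{\gamma_V}$ and $\theta=\theta_\gamma(V,Z)$.*

*(a) There is a function $M$ of $X$ with $P(M>k)\le C/k$ for all $k>0$ such that, almost surely,*

$$|\theta'-\theta|^2\le M\{\Phi(Z)-\ell_{\theta'}(Z)\}\qquad\text{for all }\theta'\text{ on the graph of }\gamma_V.$$

*(b) Every random point $\theta'$ on that graph satisfies $\mathbb E|\theta'-\theta|\le C\,(\mathbb E[\Phi(Z)-\ell_{\theta'}(Z)])^{1/3}$.*

*(c) Let $Z'$ be any random vector in $\mathbb R^3$, and let $\theta'=\theta_\gamma(V,Z')$. The nonnegative variables $G=\Phi(Z)-\ell_{\theta'}(Z)$ and $G'=\Phi(Z')-\ell_\theta(Z')$ satisfy $\mathbb E[G+G']\le C\|Z'-Z\|_q^\beta$. Without Assumption 3, this holds with $\beta=1$.*

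*Proof.* (a) We apply Lemma B.2 twice. In both cases $\Gamma$ is the graph of $\gamma_V$, and $h_s(p,c)=\ell_{p,c}(z(s))$ for a path $z(s)$ through $Z$, with maximizer $\theta_s=\theta_\gamma(V,z(s))$.

First, fix $(V,\mu_0,\mu_1)$ and take $z(s)=(s,s\mu_1,(1-s)\mu_0)$. Then $h_s$ is affine in $s$, with bounded slope

$$b_1(p,c)=\frac{(1-p)\mu_1+p\mu_0-c}{p(1-p)}.$$

So (6) holds with equality. Let $N_1$ be the resulting function $N$ evaluated at $s=e$.

Second, fix $(V,e,W)$ and take $z(s)=(e,\ ef(s,W),\ (1-e)s)$. For $p'\le p$ and $s'>s$, the difference $h_s(p',c')-h_s(p,c)$ increases from $s$ to $s'$ by

$$e\{f(s',W)-f(s,W)\}\Big(\frac1{p'}-\frac1p\Big)+(1-e)(s'-s)\Big(\frac1{1-p}-\frac1{1-p'}\Big)\ge\xi(s'-s)(p-p').$$

So (6) holds with $b_2(p,c)=-\xi p$. Let $N_2$ be the resulting function $N$ evaluated at $s=\mu_0$.

Integrating the Lebesgue bound in Lemma B.2 against the conditional densities gives $P(N_j>k)\le C/k$ for $j=1,2$, by Assumption 3. Since $c=(1-p)\mu_1+p\mu_0-p(1-p)b_1$, we also have

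$$|\theta'-\theta|\le C\{|b_1(\theta')-b_1(\theta)|+|b_2(\theta')-b_2(\theta)|\}.$$

The claim follows with $M=C(N_1+N_2)$.

(b) Let $\bar g=\mathbb E[\Phi(Z)-\ell_{\theta'}(Z)]$. Splitting on $\{M>k\}$ gives $\mathbb E|\theta'-\theta|\le C/k+\sqrt{k\bar g}$. Optimize over $k$.

(c) Put $\Delta=|Z'-Z|$ and $\delta=\|\Delta\|_q$. Then

$$G+G'=(\ell_\theta-\ell_{\theta'})(Z)-(\ell_\theta-\ell_{\theta'})(Z')\le C|\theta-\theta'|\Delta\le C\Delta.$$

This proves the claim with $\beta=1$. Under Assumption 3, part (a) gives $|\theta-\theta'|^2\le MG\le CM|\theta-\theta'|\Delta$. Therefore $G+G'\le C\min(M\Delta^2,\Delta)$.

The tail bound on $M$ implies $\|M\mathbf 1\{M\le k\}\|_{q/(q-2)}\le Ck^{2/q}$, with the supremum norm when $q=2$. By Hölder's inequality,

$$\mathbb E\min(M\Delta^2,\Delta)\le C\delta^2k^{2/q}+C\delta\,k^{-(q-1)/q}.$$

Taking $k=\delta^{-q/(q+1)}$ gives $C\delta^\beta$. ∎

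**Lemma B.4 (Stability).** *Suppose that Assumption 3 holds. If an adjustment $T$ and a family of curves satisfy $\mathbb E\Phi_{\gamma_V}(Z)-\bar\tau_T\le r$, then $\mathbb E|\theta_T-\theta_\gamma(V,Z)|\le Cr^{1/6}$.*

*Proof.* It suffices to consider $0<r\le\xi^2/4$. Put $t=\sqrt r$ and $\rho=\Phi_{\gamma_V}(Z_T)-\phi(Z_T)\ge0$. By Jensen's inequality, $\mathbb E\rho\le r$.

Let $\chi(p)=m_{Z_T}(p)-\gamma_V(p)$. Applying (1) at $p=p_T\mp t\in I$ gives

$$\chi(p_T-t)\le\rho/t,\qquad \chi(p_T+t)\ge-\rho/t.$$

By continuity, the smallest minimizer $p'$ of $|\chi|$ on $[p_T-t,p_T+t]$ has $|\chi(p')|\le\rho/t$. The function $m_{Z_T}$ is $1$-Lipschitz. Hence the point $\theta'=(p',\gamma_V(p'))$ satisfies $\mathbb E|\theta'-\theta_T|\le2t+r/t=3\sqrt r$.

Since $\mathbb E\ell_{\theta_T}(Z)=\bar\tau_T$, it follows that $\mathbb E[\Phi_{\gamma_V}(Z)-\ell_{\theta'}(Z)]\le r+C\sqrt r$. Lemma B.3(b) and the triangle inequality finish the proof. ∎

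For the next two lemmas, put $\epsilon=\xi/2$. For $z,z'\in\mathcal Z$, define the reflected point and the second difference by

$$z^-=z'+\epsilon(z'-z),\qquad S_\gamma(z,z')=\epsilon\Phi_\gamma(z)+\Phi_\gamma(z^-)-(1+\epsilon)\Phi_\gamma(z').$$

Convexity gives $S_\gamma\ge0$, and the Lipschitz property gives $S_\gamma\le C|z-z'|$. Subtracting an affine function from $\Phi_\gamma$ does not change $S_\gamma$. If $\theta$ is a maximizer at $z$, subtracting $\ell_\theta$ therefore gives $S_\gamma(z,z')\le\Phi_\gamma(z^-)-\ell_\theta(z^-)$. By Lemma B.3(c), every family of curves and every random $Z'\in\mathcal Z$ satisfy

$$\mathbb ES_{\gamma_V}(Z,Z')\le C\|Z'-Z\|_q^\beta,\tag{7}$$

with $\beta=1$ if Assumption 3 is dropped.

**Lemma B.5 (Reflection).** *Let $Z,Z'\in\mathcal Z$ be any jointly distributed random vectors, with laws $F$ and $F'$. Every curve satisfies*

$$\mathbb E\Phi_\gamma(Z)-\mathcal U(F)\le C\Big\{\mathbb E\Phi_\gamma(Z')-\mathcal U(F')+\mathbb E|Z-Z'|^2+\mathbb ES_\gamma(Z,Z')\Big\}.$$

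*Proof.* Let $T$ be the optimal score for $F'$ from Lemma B.1(b), with $V$ constant. Denote conditional means given $T$ by a subscript. Then $\mathbb E\phi(Z'_T)=\mathcal U(F')$, and Lemma B.1(a) gives $\mathbb E\phi(Z_T)\le\mathcal U(F)$.

For $z,z'\in\mathcal Z$, the segment from $z$ to $z^-$ lies in $I\times[-1,2]^2$, where $\phi$ has bounded Hessian. Taylor expansion at $z'$ gives

$$\phi(z^-)\ge(1+\epsilon)\phi(z')-\epsilon\phi(z)-C|z-z'|^2.$$

Apply this to $(Z_T,Z'_T)$, whose reflected point is $Z_T^-$. Using (2) and Jensen's inequality,

$$\mathbb E\Phi_\gamma(Z^-)\ge\mathbb E\phi(Z^-_T)\ge(1+\epsilon)\,\mathcal U(F')-\epsilon\,\mathcal U(F)-C\,\mathbb E|Z-Z'|^2.$$

Substitute this into the identity $\epsilon\Phi_\gamma(Z)=S_\gamma(Z,Z')+(1+\epsilon)\Phi_\gamma(Z')-\Phi_\gamma(Z^-)$, after taking expectations, and divide by $\epsilon$. ∎

**Lemma B.6 (Excess of the fitted curves).**

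*(a) Under condition (ii)(a), conditionally on $\hat Z$, we have $\mathbb E\,\mathcal E(\hat\gamma)\le C(n^{-1/2}+\delta^\beta)$, where $\delta=\|\hat Z-Z\|_q$. This holds with $\beta=2q/(q+1)$ under Assumption 3, and with $\beta=1$ otherwise.*

*(b) Under the conditions of Theorem 3.2, $\mathcal E(\hat\gamma)=o_p(n^{-1/2})$.*

*Proof.* Suppose first that condition (ii)(b) holds. Take any coupling in the definition of $\omega_n$, apply Lemma B.5 given $V=v$, and integrate over $v$. By Step 3 and (7), $\mathcal E(\hat\gamma)\le C(n^{-1}+\omega_n^\beta)$. This proves (b) in that case.

Now suppose that condition (ii)(a) holds. Condition on $\hat Z$, and let $\mathbb P'_n$ be the empirical measure of the auxiliary sample. Fix a nonrandom family $\gamma^\circ$ with $\mathcal E(\gamma^\circ)\le1/n$, and put $f_\gamma=\Phi_{\gamma_V}(Z)-\Phi_{\gamma^\circ_V}(Z)$.

In each nonempty stratum, apply Lemma B.5 to the empirical law of $(Z,\hat Z)$. Bound the value of $\mathcal U$ at the empirical law of $Z$ by using the curve $\gamma^\circ_v$. Averaging over strata gives

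$$\mathbb P'_nf_{\hat\gamma}\le R_n:=C\Big\{n^{-1}+\mathbb P'_n|\hat Z-Z|^2+\sup_\gamma\mathbb P'_nS_{\gamma_V}(Z,\hat Z)\Big\}.$$

Since $\mathcal E(\hat\gamma)=Pf_{\hat\gamma}+\mathcal E(\gamma^\circ)$, we obtain

$$\mathcal E(\hat\gamma)\le n^{-1}+(P-\mathbb P'_n)f_{\hat\gamma}+R_n.\tag{8}$$

Uniformly bounded and Lipschitz convex functions on a cube in $\mathbb R^3$ have supremum-norm entropy at most $C\eta^{-3/2}$ at scale $\eta$ (Bronshtein's theorem; van der Vaart and Wellner, 1996, Corollary 2.7.10). The same bound therefore holds for the classes $\{f_\gamma\}$ and $\{S_{\gamma_V}(Z,\hat Z)\}$. Their bracketing integrals up to radius $\sigma$ satisfy $J(\sigma)\le C\sigma^{1/4}$.

For a uniformly bounded class with $L^2$ norms below $\sigma$, Lemma 19.36 of van der Vaart (1998) states that

$$\sqrt n\,\mathbb E\sup_f|(\mathbb P'_n-P)f|\le CJ(\sigma)\Big\{1+\frac{J(\sigma)}{\sigma^2\sqrt n}\Big\}.$$

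Apply this at radius $\sigma+n^{-2/7}$. For any subclass of our two classes with $L^2$ norms at most $\sigma$, we get

$$\mathbb E\sup_f|(\mathbb P'_n-P)f|\le Cn^{-1/2}(\sigma^{1/4}+n^{-1/14}).\tag{9}$$

The second differences have $L^2$ norms at most $C\delta$. Combining (7) and (9) gives

$$\mathbb ER_n\le C\{\delta^\beta+n^{-1/2}(\delta^{1/4}+n^{-1/14})\}.$$

Applying (9) with $\sigma=C$ to the middle term of (8) proves (a).

For (b), we now know that $R_n=o_p(n^{-1/2})$, and that $\mathcal E(\hat\gamma)\le n^{-1/4}$ with probability tending to one. Note that $|f_\gamma|\le C|\theta_\gamma(V,Z)-\theta_{\gamma^\circ}(V,Z)|$. By Lemma B.4 with $T=T^*$, every family with $\mathcal E(\gamma)\le n^{-1/4}$ therefore has $Pf_\gamma^2\le Cn^{-1/24}$. Applying (9) to this subclass shows that the middle term of (8) is $o_p(n^{-1/2})$. ∎

**Lemma B.7 (Binary adjustments).** *Let $V$ be constant, and put $\bar e=P(A=1)$. For a function $h$ of $X$ with $|h|\le1$, let $H_a=\mathbb E[h\mid A=a]$ and $K_a=\operatorname{Cov}(h,Y\mid A=a)$. Suppose that $|H_a|<1$. The binary adjustment with $P(T=1\mid X)=(1+h)/2$ satisfies*

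$$\bar\tau_T-\bar\tau_V=(H_0-H_1)\Big\{\frac{(1-\bar e)K_1}{1-H_1^2}+\frac{\bar eK_0}{1-H_0^2}\Big\}.$$

*Proof.* Within arm $a$, the difference in mean outcome between $T=1$ and $T=0$ is

$$\frac{\operatorname{Cov}(T,Y\mid A=a)}{\operatorname{Var}(T\mid A=a)}=\frac{2K_a}{1-H_a^2}.$$

The adjusted mean of that arm exceeds its crude mean by this difference times $P(T=1)-P(T=1\mid A=a)$. The last factor equals $(1-\bar e)(H_0-H_1)/2$ for $a=1$ and $-\bar e(H_0-H_1)/2$ for $a=0$. Subtracting the two arms gives the formula. ∎
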